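# The Worst-Case Statistical Price of Differentially Private Parameter Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Without privacy, choosing among a fixed number of learning algorithms is asymptotically free: a vanishing fraction of the data, held out for validation, suffices to match the best of them. Chaudhuri and Vinterbo's validation procedure extends this to private algorithms that satisfy a stability condition. Later procedures drop the condition but multiply the privacy budget. The known lower bound on this multiplier concerns procedures that must name the best candidate. It leaves open whether some other algorithm could match the best *risk* at no extra cost.

We show that this is impossible in general, and determine the worst-case price. For every $\gamma\in(0,1)$, every sufficiently small $\alpha$, and infinitely many $n$, we construct $k=k(\gamma)$ binary classification algorithms, each $\alpha$-differentially private on $n$ i.i.d. records. Matching the best of them within a small constant on every distribution, with $n'$ records and budget $\alpha'\le1$, requires $n'\alpha'>(2-\gamma)n\alpha$. For $\mu$-Gaussian differential privacy, with $k$ large and $\mu$ at most a small multiple of $1/\sqrt{\log k}$, the corresponding factor is $\Omega(\sqrt{\log k})$. Both lower bounds hold against all algorithms, including those that know the candidates' code and output arbitrary classifiers. Validation attains the factors $2$ and $O(\sqrt{\log k})$ for any fixed accuracy. The hard candidates are built for the proof and are not practical learners.

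## 1 Introduction

Differential privacy [12] limits the influence that one person's record can have on the output of a computation. The limit is set by a privacy budget $\alpha$, and a smaller budget must be paid for with more data. When privacy is the binding constraint, accuracy is typically governed by the product $n\alpha$ of the sample size and the budget.

Most learning algorithms have parameters whose best values depend on the data distribution. In the non-private setting, this causes little statistical difficulty. One trains with each of $k$ values and compares the results on $m$ held-out records, losing $O(\sqrt{\log k/m})$ in risk. For fixed $k$, one can therefore match the best value using $(1+o(1))n$ records, whatever the training algorithms are.

Chaudhuri and Vinterbo [9] sought an equally efficient private procedure. They found one for *stable* training algorithms, whose validation score moves little when a record is changed and the random bits are held fixed. Its selection step can be given a vanishing share of the budget. Without stability, the procedures of Liu and Talwar [19] and Papernot and Steinke [22] double the budget under pure privacy. Under concentrated privacy, their overhead grows with $k$.

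These overheads might be artifacts of treating training as a black box and returning one of its runs. A user only wants a model with low risk. An algorithm that supplies one may inspect the training procedures, run them on altered data, combine their outputs, or replace them altogether. We ask whether this freedom makes private tuning asymptotically free.

We show that it does not. The table gives the worst-case factor by which the product of sample size and budget must grow to match the best candidate within a small fixed error, as $n\to\infty$.

| Candidates | Sufficient (Theorem 1) | Necessary for any algorithm |
|---|---|---|
| private and stable | $1+o(1)$ | |
| $\alpha$-differentially private | $2+o(1)$ | $2-\gamma$ (Theorem 4) |
| $\mu$-Gaussian differentially private | $O(\sqrt{\log k})$ | $\Omega(\sqrt{\log k})$ (Theorem 5) |

The lower bounds are our contribution. They need $k$ to be large and the budget to be small, but both remain fixed as $n$ grows. They hold for binary classification with i.i.d. data. Thus some assumption such as stability is necessary for the efficiency obtained in [9]. Under Gaussian privacy, no constant multiple of the data and the budget suffices for every $k$.

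The main obstacle is that risk is robust. A selection lower bound usually exhibits datasets that differ in $O(\log k/\alpha)$ records and have different best candidates. But distributions that are this close have almost the same risk function, so a single model is good for all of them. A lower bound on risk must combine such local constraints over distances of order $n$. We do this with a subset of the Hamming cube in which points have many neighbors on average, while every ball of a small *linear* radius is nearly a forest. Any accurate classifier then assigns a direction to the links near the true labeling, and this direction reveals the data.

**Related Work.** Tuning by data splitting appears in [8]. Selection from private candidates originates with Gupta et al. [16], and was developed in [19, 22, 10, 15, 7]. The procedures in Theorem 1 adapt those of [9, 16, 19, 22]. We include their analysis to have upper bounds in exactly our model.

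The closest lower bound is that of Liu and Talwar [19], who show that a factor of two is unavoidable for identifying a good candidate. Our last counting step resembles their packing argument. Their result does not constrain algorithms that only need low risk. Lower bounds for selection among fixed hypotheses [23, 13] do concern risk, but give an additive cost of order $\log k/\alpha$ records at fixed accuracy, which is negligible here. The cost of private adaptation has also been studied for smooth densities [18], including in the federated model [6]. To our knowledge, the multiplicative lower bounds in the table are new.

Our subset of the cube is the mod-2 homology cover of a graph of large girth. Arzhantseva, Guentner and Špakula [2] used such covers to separate coarse amenability from coarse embeddability, and Ostrovskii [21] used related covers to embed graphs of large girth in $\ell_1$. We need sparsity far beyond the girth. We obtain it by a closure argument in the spirit of [14, 1]. Our hard learners use a distance-like score, as inverse sensitivity mechanisms do [3].

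## 2 Preliminaries

**Privacy Definitions.** Two datasets of equal size are *neighbors* if they differ in one record. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Definition 1** *For an algorithm $\mathcal A$, neighbors $T,T'$ and an event $S$, write $p=\Pr(\mathcal A(T)\in S)$ and $p'=\Pr(\mathcal A(T')\in S)$. The algorithm is*

1. *$(\alpha,\delta)$-differentially private (DP) if always $p\le e^\alpha p'+\delta$, and $\alpha$-DP if this holds with $\delta=0$;*
2. *$\mu$-Gaussian differentially private (GDP) [11] if always $p\le\Phi(\Phi^{-1}(p')+\mu)$.*

A $\mu$-GDP algorithm is $(0,\mu)$-DP. It also satisfies $\mu^2/2$-zero-concentrated privacy (zCDP) [5]. By Pinsker's inequality, a $\rho$-zCDP algorithm is $(0,\sqrt{\rho/2})$-DP.

**Training Procedures and Risk.** Fix a loss with values in $[0,1]$. For a model $h$, let $\mathrm{err}_P(h)$ be its expected loss under a distribution $P$, and let $\mathrm{err}_V(h)$ be its average loss on a dataset $V$. A *learner* $\mathcal A$ on $n$ records has risk
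$$\mathrm{err}_P(\mathcal A)=\mathbb E\,\mathrm{err}_P(\mathcal A(T)),\qquad T\sim P^n .$$
Each parameter value $\theta\in[k]$, where $k\ge2$, gives a learner $\mathcal A_\theta$.

In our lower bounds, records lie in $[N]\times\{0,1\}$, the models are all classifiers $h\in\{0,1\}^N$, and the loss is the $0/1$ loss. Randomized classifiers add no power, since sampling a label for each point preserves risk and privacy. We write $|x-y|$ for Hamming distance and identify binary vectors with subsets of $[N]$.

## 3 Tuners and a Generic Lower Bound

**Definition 2 (Tuner)** *An algorithm $\mathcal A$ is an $\eta$-tuner for $\mathcal A_1,\dots,\mathcal A_k$ if, for every distribution $P$,*
$$\mathrm{err}_P(\mathcal A)\le\min_\theta\mathrm{err}_P(\mathcal A_\theta)+\eta .$$

A tuner may use a different number of records from the learners and may depend on them in any way. It need not output a parameter value, and its running time is unrestricted.

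### 3.1 Performance Guarantees for Validation

Theorem 1 records what can be achieved with $m$ held-out records. All proofs are in the Appendix.

**Theorem 1 (Upper Bounds)** *Let $\mathcal A_1,\dots,\mathcal A_k$ be learners on $n$ records. In each case below there is an $\eta$-tuner on $n+m$ records with the stated guarantees.*

*(a) Suppose the learners are $\alpha$-DP, and changing one record of $T$ or $V$ changes each $\mathbb E[\mathrm{err}_V(\mathcal A_\theta(T))]$ by at most $\beta$, where the expectation is over the learner's randomness. For any $\alpha_2>0$, the tuner is $(\alpha+\alpha_2)$-DP with*
$$\eta=\frac{2\beta\ln k}{\alpha_2}+\sqrt{\frac{\ln k}m}.$$

*(b) If the learners are $\alpha$-DP, the tuner is $2\alpha$-DP with*
$$\eta=\frac{\ln k}{\alpha m}+3\sqrt{\frac{\ln k}m}.$$

*(c) If the learners are $\mu$-GDP and $\zeta\in(0,1)$, the tuner is $C\mu\sqrt{\ln(k/\zeta)}$-GDP with*
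$$\eta=\zeta+C\sqrt{\ln(k/\zeta)}\left(\frac1{\sqrt m}+\frac1{\mu m}\right),$$
*where $C$ is a universal constant.*

The $(\beta_1,\beta_2,0)$-stability condition of [9] implies the hypothesis of (a) with $\beta=\max(\beta_1/n,\beta_2/m)$. Taking $m\to\infty$ with $m=o(n)$, and letting $\alpha_2\to0$ slowly in (a), gives the middle column of the table.

### 3.2 A Hard Family of Labelings

Both lower bounds use the following object.

**Theorem 2 (Hard Labelings)** *Let $b\ge200$, $R\ge7$ and $k\ge(2b)^R$ be integers. For arbitrarily large $N$, there is a set $\mathcal Y\subseteq\{0,1\}^N$, together with a collection of unordered pairs in $\mathcal Y$ at Hamming distance one, called links, with the following properties.*

1. **Separation:** *$\mathcal Y$ is a union of nonempty sets $\mathcal Y_1,\dots,\mathcal Y_k$, and distinct points of the same set are at distance at least $R$.*
2. **Bounded growth:** *For every $x\in\{0,1\}^N$, $\ \sum_{y\in\mathcal Y}(16b)^{-|x-y|}\le6$.*
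3. **Many links:** *There are at least $b|\mathcal Y|/4$ links.*
4. **Sparse balls:** *For every $h\in\{0,1\}^N$, the links with both ends within distance $N/(200b^3)$ of $h$ can be oriented so that at most $5$ leave each point.*

For $y\in\mathcal Y$, let $P_y$ be the distribution of $(e,y_e)$ with $e$ uniform in $[N]$. For a link $\{y,y'\}$, let $P_{yy'}=(P_y+P_{y'})/2$. Under $P_{yy'}$, one point has a fair coin as its label and all other labels are deterministic. Put
$$\eta_0=\frac1{1600b^3},$$
and assume from now on that $N\ge2/\eta_0$.

Properties (3) and (4) give a lower bound for every algorithm that is accurate on all these distributions.

**Theorem 3 (Generic Lower Bound)** *Let $\mathcal A$ use $n'$ records and satisfy $\mathrm{err}_{P_{yy'}}(\mathcal A)\le\eta_0$ for every link.*

*(a) If $\mathcal A$ is $(0,\tau)$-DP, then $n'\tau\ge N/2$.*

*(b) If $\mathcal A$ is $(\alpha',\delta')$-DP with $0<\alpha'\le1$ and $\delta'\le\alpha'/b$, then*
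$$n'\alpha'\ge2N\left(\ln(b/84)-3\sqrt{\ln b}\right).$$

The factor of two comes from the midpoint of a link. At the midpoint, an accurate output orients the link one way or the other. At an endpoint, the output can point along only $5$ of roughly $b$ links. So some event changes its probability by a factor of order $b$ over *half* a link.

## 4 Case Studies

We now use properties (1) and (2) to build learners that need less data than Theorem 3 demands. Learner $\theta$ is responsible only for labelings in $\mathcal Y_\theta$. It must still be private on every dataset.

Fix $\xi\in(0,1/4]$ and an integer $L$ with
$$L\ge\xi^{-2}\ln^2(48b),\tag{1}$$
and let $n=NL$. Let $n_T(e,a)$ be the number of copies of the record $(e,a)$ in $T$. For $y\in\mathcal Y$, define
$$d_y(T)=\frac1L\max\left\{\sum_e n_T(e,1-y_e),\ \ \max_{z\in\mathcal Y}\sum_{e:\,z_e\ne y_e}\Big[(L-n_T(e,y_e))_+-\xi L\Big]\right\}.\tag{2}$$
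The first term counts records that contradict $y$. The second measures the shortage of records that support $y$ against a rival $z$. The slack $\xi$ absorbs sampling noise.

**Algorithm 1** Learner $\mathcal A_\theta$

1. **Inputs:** Training set $T$ of size $n$, parameter $\theta$, function $f:[0,\infty)\to(0,1)$.
2. For each $y\in\mathcal Y_\theta$, let $p_y=f(d_y(T))$.
3. Draw an outcome that equals each $y\in\mathcal Y_\theta$ with probability $p_y$, and $\bot$ with probability $p_\bot=1-\sum_yp_y$.
4. Output the outcome, replacing $\bot$ by the all-zero classifier.

The weights $p_y$ are not normalized, because normalizing would cost the very factor we are trying to save. The following lemma lets us choose $f$ so that they always sum to less than one. Let
$$\Lambda=(1+3\xi)\ln(16b)+1 .$$

**Lemma 1 (Properties of the Score)**

*(a) If $T,T'$ are neighbors, then $|d_y(T)-d_y(T')|\le1/L$.*

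*(b) For any $T$ and $\theta$, let $y^*$ minimize $d_y(T)$ over $\mathcal Y_\theta$. Every other $y\in\mathcal Y_\theta$ has $d_y(T)\ge R/3$, and $\sum_{y\in\mathcal Y_\theta}e^{-\Lambda d_y(T)}\le6$.*

*(c) If $\{y,y'\}$ is a link and $T\sim P_{yy'}^n$, then $\Pr(d_y(T)>2)\le\eta_0/8$.*

### 4.1 Pure Differential Privacy

With an exponentially decaying $f$, Algorithm 1 needs $n\alpha\approx N\ln b$. Theorem 3 requires about $2N\ln b$ of a tuner.

**Theorem 4 (Price of Tuning under Pure Privacy)** *For every $\gamma\in(0,1)$, there are $k$ and $\eta,\alpha_0>0$ with the following property. For every $\alpha\in(0,\alpha_0]$ and infinitely many $n$, there are $k$ binary classification learners on $n$ records, each $\alpha$-DP, such that every $(\alpha',\delta')$-DP $\eta$-tuner on $n'$ records, with $0<\alpha'\le1$ and $\delta'\le\eta\alpha'$, satisfies*
$$n'\alpha'>(2-\gamma)\,n\alpha .$$

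Together with Theorem 1(b), this shows that the worst-case factor is exactly two. For small $\alpha$, the factor can be paid in data instead of budget. By amplification through subsampling [4], the tuner of Theorem 1(b) becomes $\alpha$-DP when run on a random subset of a sample of size $\lceil(1+e^\alpha)(n+m)\rceil$.

Theorem 4 also rules out free tuning for *two* learners. Suppose that for all $\alpha,g,\eta'>0$ and all large $n$, every pair of $\alpha$-DP learners had an $\eta'$-tuner with budget $(1+g)\alpha$ and at most $(1+g)n$ records. Merging $k$ learners in pairs for $\lceil\log_2k\rceil$ rounds, with $g$ and $\eta'$ small enough, would contradict the theorem.

### 4.2 Gaussian Differential Privacy

Gaussian privacy allows $f(d)$ to decay like $e^{-ad^2}$. The rivals of the true labeling begin at distance $R$, and their number grows exponentially with distance, so $a$ can be of order $1/R$. Algorithm 1 then needs only $n\mu=O(N/\sqrt R)$, with $R$ of order $\log k$.

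**Theorem 5 (Price of Tuning under Gaussian Privacy)** *There are universal constants $c_0,\eta,k_0>0$ with the following property. For every $k\ge k_0$, every $0<\mu\le c_0/\sqrt{\ln k}$, and infinitely many $n$, there are $k$ binary classification learners on $n$ records, each $\mu$-GDP, such that every $(0,\tau)$-DP $\eta$-tuner on $n'$ records satisfies*
$$n'\tau\ge c_0\,n\mu\sqrt{\ln k}.$$
*In particular, every $\mu'$-GDP $\eta$-tuner satisfies $n'\mu'\ge c_0\,n\mu\sqrt{\ln k}$.*

This matches Theorem 1(c) up to a constant factor. In terms of concentrated privacy, the learners are $\rho$-zCDP with $\rho=\mu^2/2$, and a $\rho'$-zCDP tuner on $O(n)$ records needs $\rho'=\Omega(\rho\log k)$.

Theorems 4 and 5 are worst-case statements with unoptimized constants. They do not say that any particular practical learner, such as noisy gradient descent, incurs these factors.

## 5 Appendix

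### 5.1 Proof of Theorem 2

The coordinates of the cube will be the edges of a sparse graph.

**Lemma 2 (Base Graph)** *Fix $b\ge200$ and $R$. For every large enough $M$, put $s_0=M/(16b^2)$. There is a connected simple graph $G$ with $M'$ vertices and $N$ edges such that:*

1. *$s_0\le M'\le M$ and $bM'/4\le N\le bM$;*
2. *all degrees are at most $2b$, and all cycles have length at least $R$;*
3. *$\sum_C(2b)^{-|C|}\le1/2$, where the sum is over all cycles;*
4. *every set of $s$ vertices, $1\le s\le s_0$, spans fewer than $2s$ edges.*

PROOF: Take $M$ vertices and include each edge independently with probability $b/M$.

The expected number of cycles of length $r$ is at most $b^r/(2r)$. The sum in item 3 therefore has expectation at most $1/24$, and item 3 fails with probability at most $1/12$. Item 4 fails with probability at most
$$\sum_{1\le s\le s_0}\Big(\frac{eM}s\Big)^s\Big(\frac{es}4\Big)^{2s}\Big(\frac bM\Big)^{2s}\le\sum_{s\ge1}\Big(\frac{e^3}{256}\Big)^s<0.09 .$$

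Given that an edge is present, Chebyshev's inequality shows that a specified endpoint has degree above $2b$ with probability at most $1/b$. The expected number of edges with such an endpoint is thus at most $M$. With probability at least $1/2$, there are at most $2M$ of them. Finally, with probability $1-o(1)$ there are at least $bM/3$ edges and at most $M$ cycles shorter than $R$.

Fix a graph for which all these events hold. Delete all edges at vertices of degree above $2b$, and one edge from each remaining cycle shorter than $R$. At least $bM/3-3M\ge bM/4$ edges remain. Let $G$ be a component with at least $b/4$ edges per vertex. Items 2–4 hold for $G$. Item 4 forces $M'>s_0$, and the degree bound gives $N\le bM$. □

For an edge set $x$, let $\partial x$ be its set of odd-degree vertices. We write $\oplus$ for symmetric difference, so that $\partial(x\oplus x')=\partial x\oplus\partial x'$. Fix a vertex $o$ and define
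$$\mathcal Y=\big\{y\in\{0,1\}^N:\ \partial y=\{o\}\oplus\{v\}\text{ for some vertex }v\big\}.$$
The vertex $v$ is determined by $y$, and we call it the *head* of $y$. If $y$ has head $v$ and $e=\{v,w\}$ is an edge of $G$, then $y\oplus\{e\}$ belongs to $\mathcal Y$ and has head $w$. The links are the pairs $\{y,y\oplus\{e\}\}$ of this form. Following a link moves the head along an edge of $G$ and flips that edge.

**Lemma 3 (Dense Sets Have Large Diameter)** *Let $\mathcal S\subseteq\mathcal Y$ be nonempty, and suppose every point of $\mathcal S$ is linked to at least $6$ points of $\mathcal S$. Then two points of $\mathcal S$ are at Hamming distance at least $J=\lfloor s_0/3\rfloor$.*

PROOF: We construct a walk in $\mathcal S$ of at least $J$ steps whose head never revisits a vertex. Each step then flips a different edge, which proves the lemma.

Call a vertex set $B$ *closed* if every vertex outside $B$ has at most two neighbors in $B$. Start at any point of $\mathcal S$, with $B_0=\emptyset$. At the start of stage $j\le J$, we have a closed set $B_{j-1}$ that contains all earlier heads but not the current head $u_j$.

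To form $B_j$, add $u_j$ to $B_{j-1}$, and then repeatedly add any vertex with at least three neighbors in the current set. The result is closed. At any moment, the current set consists of $u_1,\dots,u_j$ and some number $t$ of other vertices, and it spans at least $3t$ edges. If $t$ ever reached $2j$, then at the first such moment we would have $3j\le s_0$ vertices spanning at least $6j$ edges. This contradicts item 4 of Lemma 2. Hence $|B_j|<3j\le s_0$.

By item 4 again, every nonempty subset of $B_j\setminus B_{j-1}$ has a vertex with at most three neighbors in that subset. Repeatedly removing such a vertex and placing it last among those remaining gives an order on $B_j\setminus B_{j-1}$ in which every vertex has at most three earlier neighbors.

Suppose the current head lies in $B_j\setminus B_{j-1}$. At least six links within $\mathcal S$ are available, and they lead to distinct heads. At most two of these heads are in $B_{j-1}$, because that set is closed. At most three are earlier in the order. So we can move the head either to a later vertex or out of $B_j$.

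Repeat this until the head leaves $B_j$, and call the new head $u_{j+1}$. The stage takes at least one step, revisits no vertex, and restores the invariant. □

PROOF: (Of Theorem 2) By Lemma 2, $N\to\infty$ as $M\to\infty$. We check the four properties.

*Separation.* Each vertex of $G$ has fewer than $(2b)^R$ other vertices within distance $R-1$. A greedy coloring therefore uses at most $k$ colors and keeps vertices of equal color at distance at least $R$. Let $\mathcal Y_\theta$ consist of the points whose head has color $\theta$, repeating sets if fewer than $k$ colors occur.

Let $y\ne y'$ lie in $\mathcal Y_\theta$. If their heads agree, then $y\oplus y'$ contains a cycle. Otherwise it contains a path between the heads. In both cases it has at least $R$ edges.

*Bounded growth.* Fix $x$ and let $S=\partial x\oplus\{o\}$. If $y$ has head $v$, then $D=x\oplus y$ satisfies $\partial D=S\oplus\{v\}$. The set $D$ is an edge-disjoint union of cycles and paths, where each vertex of $\partial D$ ends exactly one path and no other vertex ends any. We count the possible unions of these paths that have $r$ edges in total.

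Suppose first that $v\notin S$. Every path has an end in $S$. List the paths by repeatedly starting at the least vertex of $S$ that is not an end of a path already listed. Each step is specified by one of at most $2b$ edges and a bit that says whether the path stops. This gives at most $(4b)^r$ possibilities.

If $v\in S$, the same encoding applies to $S\setminus\{v\}$. In this case $|S|\le2r+1$, which bounds the number of choices for $v$. Altogether there are at most $(2r+2)(4b)^r$ possibilities. Since $D$ determines $y$, item 3 of Lemma 2 gives
$$\sum_{y\in\mathcal Y}(16b)^{-|x-y|}\le\sum_{r\ge0}\frac{2r+2}{4^r}\cdot\prod_C\big(1+(16b)^{-|C|}\big)\le\frac{32}9e^{1/2}<6 .$$

*Many links.* As $G$ is connected, the points with a given head form a coset of $\{x:\partial x=\emptyset\}$. Each vertex is therefore the head of $|\mathcal Y|/M'$ points. A point with head $v$ has $\deg(v)$ links, so the number of links is $N|\mathcal Y|/M'\ge b|\mathcal Y|/4$.

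*Sparse balls.* A ball of radius $N/(200b^3)$ has diameter at most $M/(100b^2)$. For large $M$, this is less than $J=\lfloor M/(48b^2)\rfloor$. By Lemma 3, every nonempty subset of $\mathcal Y$ in the ball has a point with at most five links inside that subset. Remove such points one at a time, orienting the remaining links of each removed point away from it. □

### 5.2 Proof of Theorem 3

PROOF: For each classifier $h$, fix an orientation as in property (4) of Theorem 2. Let $S_{y\to y'}$ be the set of $h$ whose orientation includes the link $\{y,y'\}$, directed from $y$ to $y'$. Let $Q_y$ and $Q_{yy'}$ be the output distributions of $\mathcal A$ on samples from $P_y$ and $P_{yy'}$.

Fix a link. The distances $|h-y|$ and $|h-y'|$ differ by one, and their average is $N\,\mathrm{err}_{P_{yy'}}(h)$. By Markov's inequality, with $Q_{yy'}$-probability at least $3/4$, both are at most
$$4\eta_0N+\tfrac12\le N/(200b^3).$$
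In that event the link is oriented. We can therefore choose a direction $y\to y'$ for each link so that $Q_{yy'}(S_{y\to y'})\ge3/8$.

For each $y$, every $h$ belongs to at most five of the sets $S_{y\to y'}$. So the sum of $Q_y(S_{y\to y'})$ over the chosen directions is at most $5|\mathcal Y|$. There are at least $b|\mathcal Y|/4$ links. Hence, for some link and its set $S=S_{y\to y'}$,
$$Q_{yy'}(S)\ge\frac38,\qquad Q_y(S)\le\frac{20}b.\tag{3}$$

The total variation distance between $P_y$ and $P_{yy'}$ is $1/(2N)$. We can couple $T\sim P_y^{n'}$ and $T'\sim P_{yy'}^{n'}$ so that the number $K$ of differing records is binomial with mean $\kappa=n'/(2N)$.

For (a), Equation 3 gives $1/4\le Q_{yy'}(S)-Q_y(S)\le\tau\,\mathbb EK=\tau\kappa$.

For (b), applying the privacy inequality $K$ times gives, for fixed $T$ and $T'$,
$$\Pr(\mathcal A(T')\in S)\le e^{\alpha'K}\big(\Pr(\mathcal A(T)\in S)+\delta'/\alpha'\big).$$
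Let $x=\alpha'\kappa$. By Chebyshev's inequality, $K\le\kappa+3\sqrt\kappa$ with probability at least $8/9$. In that event $\alpha'K\le x+3\sqrt x$, because $\alpha'\le1$. Averaging over the coupling,
$$\frac14\le\frac38-\frac19\le e^{x+3\sqrt x}\cdot\frac{21}b .$$
Thus $x+3\sqrt x\ge\ln(b/84)$. Considering the cases $x\le\ln b$ and $x>\ln b$, we obtain $x\ge\ln(b/84)-3\sqrt{\ln b}$. □

### 5.3 Proof of Lemma 1

PROOF: (a) Replacing a record lowers one count by one and raises another by one. In each sum in Equation 2, these two changes have effects of opposite sign and of size at most one. So each sum, and hence their maximum, changes by at most one.

(b) Write $d_y=d_y(T)$. Let
$$u_e=\min\{1,\ n_T(e,1-y^*_e)/L\},\qquad u(D)=\sum_{e\in D}u_e .$$
The first term of Equation 2 gives $\|u\|_1\le d_{y^*}\le d_y$ for all $y\in\mathcal Y_\theta$.

Let $D_y=y\oplus y^*$. For $e\in D_y$ we have $(L-n_T(e,y_e))_+=L(1-u_e)$. Taking $z=y^*$ in Equation 2 gives
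$$d_y\ge(1-\xi)|D_y|-u(D_y).\tag{4}$$
Since $u(D_y)\le d_y$ and $\xi\le1/4$, it follows that $|D_y|\le3d_y$. Separation now gives $d_y\ge R/3$ for $y\ne y^*$.

Substituting $|D_y|\le3d_y$ into Equation 4 yields $|D_y|-u(D_y)\le(1+3\xi)d_y$. Together with $\|u\|_1\le d_y$, this gives
$$e^{-\Lambda d_y}\le e^{-\|u\|_1}(16b)^{-(|D_y|-u(D_y))}.$$
Let $U$ be a random set that contains each $e$ independently with probability $u_e$. Then $|D_y|-u(D_y)=\mathbb E|D_y\setminus U|$. By Jensen's inequality,
$$\sum_{y\in\mathcal Y_\theta}e^{-\Lambda d_y}\le e^{-\|u\|_1}\,\mathbb E\sum_{y\in\mathcal Y_\theta}(16b)^{-|D_y\setminus U|}.$$
Fix $U$ and group the points $y$ according to $W=D_y\cap U$. Within a group, $|D_y\setminus U|$ is the distance from $y$ to the fixed point $y^*\oplus W$. By bounded growth, each of the at most $2^{|U|}$ groups contributes at most $6$. The claim follows from
$$\mathbb E\,2^{|U|}=\prod_e(1+u_e)\le e^{\|u\|_1}.$$

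(c) Let $e_0$ be the coordinate where $y$ and $y'$ differ. The first sum in Equation 2 is binomial with mean $L/2$. It exceeds $2L$ with probability at most $\exp((\mathrm e-1)L/2-2L)\le\exp(-\sqrt L)$.

Let $X_e=(L-n_T(e,y_e))_+$. For $e\ne e_0$, the count $n_T(e,y_e)$ is binomial with mean $L$. With $s=1/\sqrt L$,
$$\mathbb E\exp(sX_e)\le1+\exp\big(L(s+\exp(-s)-1)\big)\le1+\exp(1/2)\le3 .$$
Multinomial counts are negatively associated [17]. In particular, the expectation of a product of nonnegative nonincreasing functions of distinct counts is at most the product of their expectations. Since $X_{e_0}\le L$, for every $D\subseteq[N]$ we get
$$\Pr\Big(\sum_{e\in D}X_e>\xi L|D|+2L\Big)\le3^{|D|}\exp\big(-\xi\sqrt L\,|D|-\sqrt L\big)\le(16b)^{-|D|}\exp(-\sqrt L),$$
where the last step uses Equation 1.

Sum this over $D=y\oplus z$ for $z\in\mathcal Y$, and apply bounded growth. Using Equation 1 once more,
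$$\Pr(d_y(T)>2)\le7\exp(-\sqrt L)\le7(48b)^{-4}\le\eta_0/8 .\qquad\square$$

### 5.4 Proofs of Theorems 4 and 5

Let $\sigma(t)=1/(1+e^{-t})$. We use that $\sigma(t)\le e^t$, that $1-\sigma(t)=\sigma(-t)$, and that $\ln\sigma$ is $1$-Lipschitz.

**Lemma 4** *Suppose $f$ is nonincreasing, $f(2)\ge1-\eta_0/8$, and Algorithm 1 is well defined. Then every $(\eta_0/2)$-tuner for $\mathcal A_1,\dots,\mathcal A_k$ satisfies the accuracy hypothesis of Theorem 3.*

PROOF: Given a link $\{y,y'\}$, choose $\theta$ with $y\in\mathcal Y_\theta$. By Lemma 1(c), $\mathcal A_\theta$ outputs $y$ with probability at least $1-\eta_0/4$ on a sample from $P_{yy'}$. The risk of $y$ is $1/(2N)\le\eta_0/4$. Hence $\mathrm{err}_{P_{yy'}}(\mathcal A_\theta)\le\eta_0/2$. □

PROOF: (Of Theorem 4) Let $\xi=\gamma/6$ and $\lambda=\Lambda+1$. As $b\to\infty$,
$$\frac{2\big(\ln(b/84)-3\sqrt{\ln b}\big)}{\lambda+1}\longrightarrow\frac2{1+3\xi}>2-\gamma .\tag{5}$$
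Fix $b\ge200$ for which the left side exceeds $2-\gamma$. Set
$$c=2\lambda+\ln(8/\eta_0),\qquad R=\lceil9c\rceil+18,\qquad k=(2b)^R,$$
$$\eta=\eta_0/2,\qquad\alpha_0=\min\{1,\ \lambda\xi^2/\ln^2(48b)\}.$$
These depend only on $\gamma$. Given $\alpha\le\alpha_0$, let $L=\lceil\lambda/\alpha\rceil$, which satisfies Equation 1. Use Algorithm 1 with
$$f(d)=\sigma(c-\lambda d).$$

*The learners are well defined.* Fix $T$ and $\theta$, and let $y^*$ be as in Lemma 1(b). Put $q=1-p_{y^*}$ and $r=\sum_{y\ne y^*}p_y$. Then $q\ge\sigma(-c)\ge e^{-c}/2$, and
$$r\le e^c\sum_{y\ne y^*}e^{-(\Lambda+1)d_y}\le6e^{c-R/3}\le6e^{-6}e^{-2c}\le q^2/11 .\tag{6}$$
In particular, $p_\bot=q-r>0$.

*The learners are private.* Let $T'$ be a neighbor of $T$. Use primes for the corresponding quantities at $T'$, keeping the same $y^*$. By Lemma 1(a), each argument of $\sigma$ changes by at most $\lambda/L\le\alpha$. Hence $e^{-\alpha}p_y\le p'_y\le e^\alpha p_y$ for every $y$. Also,
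$$q'\ge\sigma(\sigma^{-1}(q)-\alpha)=\frac{e^{-\alpha}q}{1-q(1-e^{-\alpha})}\ge e^{-\alpha}\big(q+q^2(1-e^{-\alpha})\big).$$
Since $r'\le e^\alpha r$,
$$e^\alpha p'_\bot-p_\bot\ge q^2(1-e^{-\alpha})-(e^{2\alpha}-1)r=(1-e^{-\alpha})\big(q^2-e^\alpha(e^\alpha+1)r\big).$$
This is nonnegative by Equation 6, because $e^\alpha(e^\alpha+1)<11$ for $\alpha\le1$. So every outcome is at least $e^{-\alpha}$ times as likely under $T'$ as under $T$. The ordered pair of neighbors was arbitrary, and therefore $\mathcal A_\theta$ is $\alpha$-DP.

*The lower bound.* We have $f(2)\ge1-\eta_0/8$ and $\eta\le1/b$. Lemma 4 and Theorem 3(b) thus apply to every tuner in the statement. Since $n\alpha=NL\alpha\le N(\lambda+1)$, our choice of $b$ in Equation 5 gives $n'\alpha'>(2-\gamma)n\alpha$. Finally, $L$ is fixed and $N$ can be arbitrarily large, so infinitely many $n$ occur. □

We need one standard fact about the normal distribution. As $p\to0$, we have $\varphi(\Phi^{-1}(p))\sim p\sqrt{2\ln(1/p)}$. By continuity, for all $A\ge2$ and $p_0<1$ there is a constant $C_{A,p_0}$ such that
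$$p\sqrt{\ln(A/p)}\le C_{A,p_0}\,\varphi(\Phi^{-1}(p))\qquad\text{for }0<p\le p_0.\tag{7}$$

PROOF: (Of Theorem 5) Let $b=200$, $\xi=1/4$, $\eta=\eta_0/2$ and $c=1+\ln(8/\eta_0)$. These, and $\Lambda$, are universal constants. Let
$$R=\left\lfloor\frac{\ln k}{\ln400}\right\rfloor,\qquad a=\frac{48\Lambda}R,\qquad f(d)=\sigma(c-ad^2).$$
Take $k_0$ large enough that $R\ge7$, $4a\le1$ and $6e^{c-\Lambda R/3}\le e^{-c}/4$. Then $f(2)\ge\sigma(c-1)\ge1-\eta_0/8$.

*Bounds on the weights.* Fix $\theta$ and neighbors $T,T'$, and let $y^*$ be as in Lemma 1(b) for $T$. For $t\in[0,1]$, put
$$d_y^t=(1-t)d_y(T)+t\,d_y(T'),\qquad p_y^t=f(d_y^t).$$
If $y\ne y^*$, then $d_y(T)\ge R/3>2$, so $d_y^t\ge d_y(T)-1\ge d_y(T)/2$. Consequently,
$$a(d_y^t)^2/2\ge a\,d_y(T)^2/8\ge2\Lambda d_y(T).$$
By Lemma 1(b),
$$\sum_{y\ne y^*}p_y^t\,e^{a(d_y^t)^2/2}\le e^c\sum_{y\ne y^*}e^{-2\Lambda d_y(T)}\le6e^{c-\Lambda R/3}\le e^{-c}/4 .$$
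For $y^*$ itself, we have $p_{y^*}^t\le1-e^{-c}/2$ and $p_{y^*}^te^{a(d_{y^*}^t)^2/2}\le e^c$. Thus, for all $t$,
$$\sum_yp_y^t\le1-e^{-c}/4,\qquad\sum_yp_y^t\,e^{a(d_y^t)^2/2}\le2e^c.\tag{8}$$
The first inequality shows that the learners are well defined.

*The learners are private.* Let $S\subseteq\mathcal Y_\theta$ be nonempty, and let $p=p(t)=\sum_{y\in S}p_y^t$. Applying Jensen's inequality to the second bound in Equation 8 gives
$$\frac1p\sum_{y\in S}p_y^t\,d_y^t\le\sqrt{\frac2a\ln\frac{2e^c}p}.$$
By Lemma 1(a), $|\frac{d}{dt}p_y^t|\le2a\,d_y^t\,p_y^t/L$. Therefore
$$\left|\frac{dp}{dt}\right|\le\frac{2\sqrt{2a}}L\,p\sqrt{\ln\frac{2e^c}p}.$$
Apply Equation 7 with $A=2e^c$ and $p_0=1-e^{-c}/4$. For a universal constant $C_1$, it gives
$$\left|\frac d{dt}\Phi^{-1}(p(t))\right|\le\frac{C_1}{L\sqrt R}.$$
Events that contain $\bot$ are complements of events that do not, and $\Phi^{-1}(1-p)=-\Phi^{-1}(p)$. Integrating over $t$ shows that $\mathcal A_\theta$ is $C_1/(L\sqrt R)$-GDP.

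*The lower bound.* Let $L=\lceil C_1/(\mu\sqrt R)\rceil$, so that the learners are $\mu$-GDP. Since $\mu\sqrt R\le c_0$, a small enough $c_0$ ensures both Equation 1 and $L\le2C_1/(\mu\sqrt R)$. By Lemma 4 and Theorem 3(a), every $(0,\tau)$-DP $\eta$-tuner satisfies
$$n'\tau\ge\frac N2=\frac n{2L}\ge\frac{n\mu\sqrt R}{4C_1}.$$
As $R\ge(\ln k)/12$, the claim follows after decreasing $c_0$ if necessary. Again $N$ can be arbitrarily large with $L$ fixed. □

### 5.5 Proof of Theorem 1

Split the sample into a training set $T$ of size $n$ and a validation set $V$ of size $m$. Let $\theta^*$ minimize $\mathrm{err}_P(\mathcal A_\theta)$.

PROOF: (Of part (a)) Let $q_\theta=\mathbb E[\mathrm{err}_V(\mathcal A_\theta(T))\mid T,V]$. Choose $\hat\theta$ with probability proportional to $\exp(-\alpha_2q_\theta/(2\beta))$, and output a fresh run of $\mathcal A_{\hat\theta}(T)$. The guarantees of the exponential mechanism [20] and composition give the privacy claim, as well as
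$$\mathbb Eq_{\hat\theta}\le\mathbb Eq_{\theta^*}+2\beta\ln k/\alpha_2 .$$
Given $T$, each $q_\theta$ is an average of $m$ independent terms in $[0,1]$, and its mean is the conditional risk of $\mathcal A_\theta(T)$. By Hoeffding's lemma, the expected largest shortfall of a $q_\theta$ below its mean is at most $\sqrt{\ln k/m}$. Adding the two errors proves the claim. □

PROOF: (Of part (b)) Let $Q_T$ be the distribution of $(\theta,h)$, where $\theta$ is uniform and $h\sim\mathcal A_\theta(T)$. Let $\lambda=\min\{\alpha,\sqrt{\ln k/m}\}$. Sample from the distribution whose density with respect to $Q_T$ is proportional to $\exp(-\lambda m\,\mathrm{err}_V(h))$.

Changing a record of $T$ changes the unnormalized measure and its total mass by factors of at most $e^\alpha$ each. Changing a record of $V$ changes them by factors of at most $e^\lambda$ each. So the output is $2\alpha$-DP.

The sampling distribution minimizes $\lambda m\,\mathbb E_Q\,\mathrm{err}_V(h)+\mathrm{KL}(Q\|Q_T)$ over all distributions $Q$. Compare it with $Q_T$ conditioned on $\theta=\theta^*$, and average over the data. This gives
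$$\mathbb E\,\mathrm{err}_V(h)\le\mathrm{err}_P(\mathcal A_{\theta^*})+\frac{\ln k}{\lambda m}.$$
Replacing one validation record by an independent copy changes the output distribution by at most $2\lambda$ in total variation. Doing so for each record separately and averaging yields $\mathbb E\,\mathrm{err}_P(h)\le\mathbb E\,\mathrm{err}_V(h)+2\lambda$. Substituting the value of $\lambda$ proves the claim. □

PROOF: (Of part (c)) A *run* draws $(\theta,h)\sim Q_T$ and attaches the score $s=\mathrm{err}_V(h)+Z/(m\mu)$, where $Z$ is standard normal. Following [19], perform independent runs and stop after each with probability $\kappa=\zeta/k$. Output the run with the smallest score.

*Accuracy.* The value $\theta^*$ is never drawn with probability at most $k\kappa=\zeta$. Otherwise, compare the output with the first run that uses $\theta^*$. The risk of the output exceeds the risk of that run by at most $2\max_i|s_i-\mathrm{err}_P(h_i)|$.

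Given the number of runs and their models, each of these differences is centered and sub-Gaussian with variance proxy $v=1/(4m)+1/(m\mu)^2$. The expected number of runs is $1/\kappa$. By the sub-Gaussian maximal inequality and Jensen's inequality, the expected maximum is at most $\sqrt{2v\ln(2/\kappa)}$. This proves the bound on $\eta$.

*Privacy.* The map $p\mapsto\Phi(\Phi^{-1}(p)+\mu)$ is concave. The GDP inequality therefore passes to mixtures, and from events to $[0,1]$-valued functions. It follows that a single run is $\mu$-GDP: a change in $T$ is covered by post-processing, and a change in $V$ by the Gaussian noise.

Let $Q,Q'$ be the distributions of one run on neighboring inputs. They have the same null sets. For every $[0,1]$-valued function $g$ with positive expectation,
$$\ln\frac{Q(g)}{Q'(g)}\le\mu\left(1+\sqrt{2\ln\frac1{Q'(g)}}\right).\tag{9}$$
This follows from the concavity of $\ln\Phi$ and the standard bounds
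$$\frac{\varphi(x)}{\Phi(x)}\le1+\max(-x,0)\le1+\sqrt{2\ln\frac1{\Phi(x)}}.$$

Scores have no atoms. Summing over the number of runs shows that the output has density
$$w=\frac{\kappa}{\big(\kappa+(1-\kappa)\,Q(\text{score}<s)\big)^2}\le\frac1\kappa$$
with respect to $Q$, at a run with score $s$. Define $w'$ from $Q'$ in the same way. Apply Equation 9 in both directions to $g=\kappa+(1-\kappa)\mathbf 1(\text{score}<s)$, whose expectation is at least $\kappa$. This gives
$$|\ln w-\ln w'|\le2\mu\big(1+\sqrt{2\ln(1/\kappa)}\big).$$

For an event $S$, let $p=Q(w\mathbf 1_S)$ and $p'=Q'(w'\mathbf 1_S)$ be its two output probabilities, and suppose $p>p'$. Combine the last bound with Equation 9 for $g=\kappa w'\mathbf 1_S$. Since $\kappa\le1/2$, we obtain, for a universal constant $C_2$,
$$\ln(p/p')\le\nu H(p'),\qquad\text{where }H(p)=\sqrt{\ln(2/p)},\quad\nu=C_2\,\mu\sqrt{\ln(1/\kappa)} .$$
Hence
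$$H(p')-H(p)=\frac{\ln(p/p')}{H(p)+H(p')}\le\nu .$$
By Equation 7, the derivative of $\Phi^{-1}$ is at most $C_3|H'|$ on $(0,1/2]$, for a universal constant $C_3$. So $\Phi^{-1}$ increases by at most $C_3\nu$ over the part of $[p',p]$ below $1/2$. Applying the same argument to the complement of $S$, with the two inputs exchanged, bounds the increase over the part above $1/2$. Thus $\Phi^{-1}(p)-\Phi^{-1}(p')\le2C_3\nu$, as required. □
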